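# The Exact Sparsity–Accuracy Trade-off for Cone Constrained Optimization with Non-Negative Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative Matching Pursuit (MP) minimizes a convex function over the conic hull of a dictionary while using few atoms. We determine how well an efficient algorithm with $t$ atoms can compete with the best solution with $k$ atoms, assuming only that the atoms are non-negative. For every separable convex objective, a randomized polynomial-time algorithm does as well as any $k$-atom solution multiplied by a single normalized Poisson variable of variance $k/t$. Improving this guarantee in the worst case is NP-hard, for each convex loss and each ratio $t/k$. The optimal relative error is exactly $k/(t+k)$ for least squares. It is asymptotically $\sqrt{2k/(\pi t)}$ for the $\ell_1$ loss and $k/(2t)$ for the Kullback–Leibler divergence. We also give a greedy algorithm, valid for infinite dictionaries, whose guarantee has the same form with a multiplier of mean squared error $O(k/t)$. None of the bounds involves incoherence, a smoothness constant, an atomic norm, or a width of the cone.

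## 1 Introduction

In unmixing, mixture estimation and non-negative factorization, data are explained by a few non-negative atoms with non-negative weights. Locatello, Tschannen, Rätsch and Jaggi [1] gave convergent MP algorithms for the underlying problem $\min_{x\in\operatorname{cone}(\mathcal A)}f(x)$ with smooth convex $f$. Each iteration adds at most one atom, so their rates also bound the number of atoms needed for a given accuracy.

These rates do not say whether the atoms are well spent. The natural benchmark is the best combination of $k$ atoms. Comparisons with it usually require a well-conditioned dictionary, whereas non-negative dictionaries tend to be highly coherent. Moreover, standard losses for non-negative data, such as $\ell_1$, Hellinger and Kullback–Leibler (KL), are not smooth.

We show that the answer is governed by the values of $f$ on the ray through the benchmark solution $x^\star$. Our contributions are:

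- **A greedy algorithm.** A variant of non-negative MP satisfies $f(x_t)\le \mathbb E f(Wx^\star)$ for every $x^\star$ with $k$ atoms. Here $W$ is a scalar random variable with $\mathbb E(W-1)^2\le 16k/t$. The dictionary may be infinite and $f$ may be non-smooth.
- **An optimal algorithm.** For finite dictionaries and separable $f$, a polynomial-time corrective variant satisfies
$$\mathbb E f(x_t)\le \mathbb E f\big(\tfrac kt P\,x^\star\big),\qquad P\sim\mathrm{Poisson}(t/k).$$
- **A matching lower bound.** For each convex loss and each ratio $t/k$, beating this guarantee by any constant is NP-hard, even when the target is exactly a sum of $k$ atoms.
- **Consequences.** Best-subset non-negative regression on a non-negative dictionary has approximation threshold exactly $1/2$. For $\ell_1$ error $\epsilon$, efficient algorithms need $(2/\pi+o(1))k/\epsilon^2$ atoms, and this many suffice. This improves the $O(k/\epsilon^3)$ bound of [2].

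Section 2 reviews non-negative MP. Sections 3 and 4 contain the algorithms and their guarantees, followed by related work and examples.

**Notation.** Let $\mathcal A$ be a subset of a real vector space. A *scaled atom* is a vector $wa$ with $w\ge0$ and $a\in\mathcal A$. We write $\operatorname{cone}_k(\mathcal A)$ for the set of sums of $k$ scaled atoms, and $\operatorname{cone}(\mathcal A)$ for the union over $k$. Throughout, $\alpha=t/k$ and $P\sim\mathrm{Poisson}(\alpha)$. A function on $\mathbb R^d_{\ge0}$ is *separable convex* if $f(x)=\sum_j\ell_j(x_j)$ with each $\ell_j:[0,\infty)\to\mathbb R$ convex and continuous.

## 2 Review of Non-Negative Matching Pursuit

The basic algorithm of [1] either adds the atom returned by a linear minimization oracle (LMO) or shrinks the iterate towards the origin. Its fully corrective variant, FCMP, re-optimizes all active weights and discards atoms of weight zero. For $L$-smooth $f$, the leading term of their error bound is $O(L\rho^2\operatorname{radius}(\mathcal A)^2/t)$, where $\rho$ bounds the atomic norms of the optimum and the iterates.

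**Discussion and limitations.** For the $\ell_1$ loss, no algorithm has a dimension-free rate in terms of $\rho$. Over the standard basis, the uniform probability vector has atomic norm one, yet any $t$ atoms leave error at least $1-t/d$.

Even on a sparse target, greedy descent on $f$ can stall. Let $k\ge2$, take the atoms $a_i=2e_i+e_{k+i}$ for $1\le i\le k$ and $a_0=2\sum_{i\le k}e_i$, and let $y=\sum_{i=1}^k a_i$. The best single scaled atom is $a_0$, with error $k=\|y\|_1/3$. For all $\beta,w\ge0$ and $i\geq1$,
$$\|y-\beta a_0-wa_i\|_1=2(k-1)|1-\beta|+2|1-\beta-w|+|1-w|+k-1\ \ge\ k+w .$$
Every further atom therefore gets weight zero and is discarded, even under full correction.

## 3 Algorithms for Sparse Conic Approximation

We say that $f$ has *increasing differences* if
$$f(x+u+v)-f(x+u)\ \ge\ f(x+v)-f(x)\qquad\text{for all }x,u,v\in\operatorname{cone}(\mathcal A).\tag{1}$$
If the atoms are non-negative, every separable convex $f$ satisfies (1), because the increments of a univariate convex function are non-decreasing. The same holds with integrals in place of sums. In a Hilbert space, $\|y-x\|^2$ satisfies (1) whenever the atoms have non-negative inner products.

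**Ray oracle.** Given $F$ and $x$, a ray oracle of quality $\delta\in(0,1]$ returns a scaled atom $z=\mathrm{RO}(F,x)$ such that
$$F(x+z)-F(x)\le\delta\,\big(F(x+z')-F(x)\big)\quad\text{for every scaled atom }z'.\tag{2}$$

Our greedy algorithm applies this oracle to averages of dilations of $f$. Put
$$K=\frac k\delta,\qquad \varepsilon_s=\frac{16K}{s+16K}.$$
For $s=1,\dots,t$, choose any $\eta_s\in[\varepsilon_{s-1}/12,\ \varepsilon_{s-1}/4]$ and set $\beta_s=1-\eta_s/K$. Let $\xi_1,\dots,\xi_t$ be independent, with
$$\xi_s=\begin{cases}\beta_s&\text{with probability }(1-1/K)/\beta_s,\\ \beta_s/(1-\eta_s)&\text{with probability }(1-\eta_s)/(K\beta_s).\end{cases}$$
Define $F_s(x)=\mathbb E f(\xi_{s+1}\cdots\xi_t\,x)$, so that $F_t=f$.

> **Algorithm 1: Ray-Smoothed Non-Negative Matching Pursuit**
> 1. **init** $x_0=0$
> 2. **for** $s=1,\dots,t$
> 3. &emsp; Find $z_s:=\mathrm{RO}(F_s,\ \beta_sx_{s-1})$
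> 4. &emsp; Update $x_s:=\beta_sx_{s-1}+z_s$
> 5. **end for**

**Discussion.** The algorithm is deterministic and uses the two moves of [1], shrinking and adding an atom. By (1), the best single atom achieves at least a $1/k$ share of the effect of a step along $x^\star$. The second-order error of this step lies along the ray through the current iterate, and the dilations absorb it exactly. The usual curvature term therefore disappears from the analysis.

### 3.1 Corrective Variant

To obtain the optimal constant, we optimize a distribution over all scaled atoms and then sample from it. Let $\mathcal A\subset\mathbb Q^d_{\ge0}$ have $n$ atoms, and let $f$ be separable convex. Fix an integer $b\ge1$ such that all non-zero entries of atoms lie in $[2^{-b},2^b]$.

Let the grid $G$ consist of $0$ and all integer powers of $1+\frac1{6tk}$ in $[2^{-2b-2},\,k2^{2b+2}]$. With $N\sim\mathrm{Binomial}(t,1/k)$, put $\tilde\ell_j(v)=\mathbb E\,\ell_j(Nv/\alpha)$.

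The following linear program has as unknowns the law of a random scaled atom $Y\in\{wa:w\in G,\ a\in\mathcal A\}$ and the laws of random scalars $V_1,\dots,V_d\in G$:
$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_j\mathbb E\,\tilde\ell_j(V_j)\\ \text{subject to}\quad&k\,\mathbb EY_j=\mathbb EV_j,\qquad k\,\mathbb E(Y_j-\theta)_+\le\mathbb E(V_j-\theta)_+\qquad(j\le d,\ \theta\in G).\end{aligned}\tag{3}$$
The variable $V_j$ stands for $x^\star_j$. The inequalities are a linear form of the fact that no summand of $x^\star$ exceeds $x^\star$.

> **Algorithm 2: Corrective Poisson Pursuit**
> 1. Solve (3)
> 2. Draw independent copies $Y^{(1)},\dots,Y^{(t)}$ of $Y$
> 3. **return** $x_t:=\frac1\alpha\sum_sY^{(s)}$

### 3.2 Computational Complexity

On a finite dictionary, the ray oracle consists of $n$ univariate convex minimizations. For least squares, $F_s$ is an isotropic quadratic, and the oracle is one LMO call on the normalized atoms.

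The step sizes can be chosen so that $F_s$ is an average of $O(t^2)$ dilations. Put $q=1-\varepsilon_t/12$ and $\eta_s=1-q^{n_s}$, where $n_s$ is the least integer giving $\eta_s\ge\varepsilon_{s-1}/12$. Then $\eta_s\le\varepsilon_{s-1}/6$ and $n_s=O(t)$. Each product $\xi_{s+1}\cdots\xi_t$ is a fixed number times $q^{-i}$, for an integer $0\le i\le O(t^2)$.

Program (3) has $(n+d)|G|$ variables, where $|G|=O(tk(b+\log k))$. Algorithm 2 thus runs in time polynomial in $t$, $k$, $b$ and the input length, provided the $\ell_j$ can be evaluated in polynomial time. Evaluation errors of at most $\epsilon/(2d)$ add at most $\epsilon$ to its guarantee.

## 4 Convergence Rates

The three theorems of this section are proved in the Appendix.

### 4.1 Greedy Rate

**Theorem 1.** *Let $\mathcal A$ be any set of atoms, and let $f:\operatorname{cone}(\mathcal A)\to\mathbb R$ be convex with increasing differences. There is a random variable $W\ge0$, depending only on $K$ and the step sizes, such that Algorithm 1 satisfies*
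$$f(x_t)\le\mathbb Ef(Wx^\star)\quad\text{for all }x^\star\in\operatorname{cone}_k(\mathcal A),\qquad\qquad\mathbb E(W-1)^2\le\frac{16k}{\delta t+16k}.$$

In particular:

- If $f(\lambda x^\star)\le f(x^\star)+H(\lambda-1)^2$ for all $\lambda\ge0$, then $f(x_t)-f(x^\star)\le16Hk/(\delta t)$.
- If $f(\lambda x^\star)\le f(x^\star)+H|\lambda-1|$ for all $\lambda\ge0$, then $f(x_t)-f(x^\star)\le4H\sqrt{k/(\delta t)}$.

**Relation to MP rates.** The bounds of [1] need smoothness on a region containing all iterates, and they change when individual atoms are rescaled. Theorem 1 needs regularity on one ray only and is invariant under such rescaling. In return, it assumes (1) and uses the ray oracle.

### 4.2 Optimal Rate

**Theorem 2.** *Let $\mathcal A\subset\mathbb Q^d_{\ge0}$ be finite and let $f$ be separable convex. For all integers $t,k\ge1$, Algorithm 2 returns $x_t\in\operatorname{cone}_t(\mathcal A)$ with*
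$$\mathbb Ef(x_t)\le\mathbb Ef\Big(\frac P\alpha\,x^\star\Big)$$
*for every $x^\star\in\operatorname{cone}_k(\mathcal A)$ whose non-zero weights lie in $[2^{-b},2^b]$.*

From now on, $b$ is taken large enough to cover the weights of the point we compare with.

Call $\ell:\mathbb R\to[0,\infty]$ a *loss* if it is convex, is finite and continuous on $[0,\infty)$, and has $\ell(1)=0$. Define
$$\Gamma_\ell(\alpha)=\min_{0\le c\le1}\mathbb E\,\ell(cP).$$
Applying Theorem 2 to $c\alpha x^\star$ gives
$$f(\lambda x^\star)\le f(x^\star)+H\ell(\lambda)\ \ \forall\lambda\ge0\quad\Longrightarrow\quad\mathbb Ef(x_t)\le f(x^\star)+H\,\Gamma_\ell(\alpha).\tag{4}$$
The next theorem shows that $\Gamma_\ell$ is the exact threshold.

**Theorem 3.** *Fix a loss $\ell$, a rational $\alpha>0$ and $\epsilon>0$. Given $\mathcal A\subset\{0,1\}^d$ and $k$ with $\alpha k$ an integer, it is NP-hard to distinguish the following cases.*

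- ***Yes:*** *the all-ones vector $\mathbf 1$ is a sum of $k$ atoms.*
- ***No:*** *every linear combination $x$ of at most $\alpha k$ atoms, with weights of either sign, has $\frac1d\sum_j\ell(x_j)\ge\Gamma_\ell(\alpha)-\epsilon$.*

**Discussion.** On Yes instances, Algorithm 2 reaches expected value at most $\Gamma_\ell(\alpha)$. Suppose that $\ell$ can be evaluated efficiently and that a polynomial-time algorithm reached $\Gamma_\ell(\alpha)-3\epsilon$ with $\alpha k$ atoms. By Markov's inequality, it would find a point of value at most $\Gamma_\ell(\alpha)-2\epsilon$ with constant probability. Such a point rules out the No case, so we would have $\mathrm{NP}=\mathrm{RP}$.

**Relation to FCMP.** For least squares, $\Gamma_\ell(\alpha)=1/(1+\alpha)$. On noiseless targets, FCMP already attains this value, by the argument of [3]. Let $y=\sum_{i\le k}w_ia_i$ with $w_i\ge0$ and non-negative unit atoms, so that $(\sum_iw_i)^2\le k\|y\|^2$. The residual $r$ is orthogonal to the iterate, hence
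$$\|r\|^2=\langle r,y\rangle\le\sqrt k\,\|y\|\max_{a}\langle r,a\rangle .$$
The relative squared error therefore obeys $e_{s+1}\le e_s-e_s^2/k$, which gives $e_t\le k/(t+k)$. By Theorem 3, no efficient algorithm has a better worst-case guarantee on these targets.

**The sign condition is needed.** Take the least squares instances of Theorem 3 with $\epsilon=1/(2+2\alpha)$. Let $\bar x$ and $\sigma^2$ be the mean and variance of the entries of a combination $x$ of $\alpha k$ atoms. In the No case, optimizing over multiples of $x$ gives $\sigma^2\ge\bar x^2/(2+2\alpha)$.

Now apply the linear map $x\mapsto\bar x\mathbf 1+M(x-\bar x\mathbf 1)$ to all atoms. The Yes case is preserved, while in the No case the relative error becomes
$$(\bar x-1)^2+M^2\sigma^2\ge \frac{M^2}{M^2+2+2\alpha}.$$
With signed atoms it is thus NP-hard to explain any constant fraction of the energy using $\alpha k$ atoms.

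## 5 Related Work

The closest work on our problem is by Bhaskara, Suresh and Zadimoghaddam [2]. For non-negative systems with a nearly exact $k$-sparse solution, they reach $\ell_1$ error $\epsilon$ with $O(k/\epsilon^3)$ atoms. They also give evidence, based on a planted set cover problem, that about $k/\epsilon^2$ atoms are needed. Li and Barron [4] analyze greedy mixture estimation in KL divergence, with a bound proportional to the largest log-ratio between atoms.

For general dictionaries, comparisons with the best $k$ atoms depend on restricted eigenvalues [5, 6], and the limits of this dependence are studied in [7]. Hardness of sparse regression at very small relative error is shown in [8, 9].

**Covering and scheduling.** The averaging step in Lemma 4 is the classical one for submodular functions [10]. Running a search on an auxiliary objective follows the non-oblivious approach of [11]. Poisson comparison of randomized rounding for convex costs is due to Makarychev and Sviridenko [12], and Lemma 5 is a fixed-sample-size version of their decoupling idea.

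Our reduction uses Feige's partition systems [13]. These also give tight Poisson thresholds for concave coverage [14] and congestion costs [15]. In those problems each selected item has a prescribed weight and the costs are monotone. Here the weights are free, the loss need not be monotone, and a solution could gain by spreading its atoms unevenly. We exclude uneven spreading by padding each question with random ones, an idea used for other purposes in [16], and by drawing the size of the partition system from many scales.

## 6 Illustrative Examples

**Standard losses.** The table lists instances of (4). In the first two rows, $x^\star$ is assumed optimal along its own ray, and the premise of (4) is then an identity. In the last two rows the premise follows from subadditivity. Each row is tight by Theorem 3 with $y=\mathbf 1$. Asymptotics are for $\alpha\to\infty$.

| $f(x)$ | $\ell(\lambda)$ | $H$ | $\Gamma_\ell(\alpha)$ |
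|---|---|---|---|
| $\Vert y-x\Vert_2^2$ | $(\lambda-1)^2$ | $\Vert x^\star\Vert_2^2$ | $1/(1+\alpha)$ |
| $\sum_j(\sqrt{y_j}-\sqrt{x_j})^2$ | $(\sqrt\lambda-1)^2$ | $\Vert x^\star\Vert_1$ | $\operatorname{Var}(\sqrt P)/\alpha\sim1/(4\alpha)$ |
| $\Vert y-x\Vert_1$ | $\lvert\lambda-1\rvert$ | $\Vert x^\star\Vert_1$ | $\sim\sqrt{2/(\pi\alpha)}$ |
| $\sum_j(y_j-x_j)_+$ | $(1-\lambda)_+$ | $\Vert x^\star\Vert_1$ | $e^{-\alpha}$ |

In the first row, $\|x^\star\|^2=\|y\|^2-f(x^\star)$. So $t$ atoms explain a fraction $t/(t+k)$ of the energy explained by the best $k$ atoms, which is $1/2$ for $t=k$. The last row recovers the $1-1/e$ threshold of maximum coverage.

In the third row, $c=1/\alpha$ gives the upper estimate. For the lower estimate, Jensen's inequality forces $c\alpha\to1$ at the minimizer, and $\min_h\mathbb E|P-h|\sim\sqrt{2\alpha/\pi}$ by the central limit theorem.

**Mixture estimation.** Let $y$ and the atoms be probability vectors, let $a_0$ be an atom with $\mathrm{KL}(y\|a_0)<\infty$, and let $t\ge k$. Algorithm 2 yields a mixture $p$ of $t+1$ atoms such that, for every mixture $x^\star$ of $k$ atoms,
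$$\mathbb E\,\mathrm{KL}(y\|p)\le\mathrm{KL}(y\|x^\star)+\frac k{2t}+O\big((k/t)^{3/2}\big)+e^{-t/k}\,\mathrm{KL}(y\|a_0).\tag{5}$$
The implied constant is absolute, and the constant $1/2$ is optimal (Appendix D). The multiplicative log-ratio factor of [4] is replaced by an additive term that decays exponentially.

## 7 Conclusion

For non-negative dictionaries and separable convex objectives, the worst-case cost of efficient computation is a Poisson perturbation of the scale of the best sparse solution. A greedy method attains the optimal order for least squares, Hellinger and $\ell_1$ losses, and also applies to infinite dictionaries and non-separable objectives. Whether the exact Poisson bound is attainable for all convex objectives with increasing differences remains open.

## References

[1] F. Locatello, M. Tschannen, G. Rätsch, M. Jaggi. Greedy algorithms for cone constrained optimization with convergence guarantees. NIPS, 2017.

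[2] A. Bhaskara, A. T. Suresh, M. Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. AISTATS, 2015.

[3] R. DeVore, V. Temlyakov. Some remarks on greedy algorithms. Adv. Comput. Math., 1996.

[4] J. Li, A. Barron. Mixture density estimation. NIPS, 1999.

[5] S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.

[6] A. Das, D. Kempe. Submodular meets spectral. ICML, 2011.

[7] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[8] B. Natarajan. Sparse approximate solutions to linear systems. SIAM J. Comput., 1995.

[9] D. Foster, H. Karloff, J. Thaler. Variable selection is hard. COLT, 2015.

[10] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Program., 1978.

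[11] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.

[12] K. Makarychev, M. Sviridenko. Solving optimization problems with diseconomies of scale via decoupling. J. ACM, 2018.

[13] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

[14] S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. STACS, 2021.

[15] D. Paccagnan, M. Gairing. In congestion games, taxes achieve optimal approximation. EC, 2021.

[16] D. Moshkovitz. Parallel repetition from fortification. FOCS, 2014.

[17] M. Shaked, J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[18] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.

[19] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

## Appendix A: Greedy Rate

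**Lemma 4.** *Let $F$ be convex with increasing differences. Let $x\in\operatorname{cone}(\mathcal A)$, $x^\star\in\operatorname{cone}_k(\mathcal A)$, $\eta\in(0,1)$ and $z=\mathrm{RO}(F,x)$. Then*
$$F(x+z)\le\Big(1-\frac1K\Big)F(x)+\frac{1-\eta}KF\Big(\frac x{1-\eta}\Big)+\frac\eta KF(x^\star).$$

*Proof.* Write $x^\star=u_1+\dots+u_k$ with scaled atoms $u_i$. By (1),
$$F(x+\eta u_i)-F(x)\le F\Big(x+\eta\sum_{l\le i}u_l\Big)-F\Big(x+\eta\sum_{l<i}u_l\Big).$$
Average (2) over $z'=\eta u_1,\dots,\eta u_k$ and telescope to obtain
$$F(x+z)-F(x)\le\tfrac1K\big(F(x+\eta x^\star)-F(x)\big).$$
By convexity, $F(x+\eta x^\star)\le(1-\eta)F\big(x/(1-\eta)\big)+\eta F(x^\star)$. ∎

**Proof of Theorem 1.** Dilation and averaging preserve convexity and (1), so Lemma 4 applies to $F_s$ at $x=\beta_sx_{s-1}$. By the definition of $\xi_s$, the first two terms of its bound sum to $\beta_s\mathbb EF_s(\xi_sx_{s-1})=\beta_sF_{s-1}(x_{s-1})$. Hence
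$$F_s(x_s)\le\beta_sF_{s-1}(x_{s-1})+(1-\beta_s)F_s(x^\star).\tag{6}$$

Let $W_0=0$. Using independent randomness, let $W_s=\xi_sW_{s-1}$ with probability $\beta_s$, and $W_s=1$ otherwise. We claim that $F_s(x_s)\le\mathbb EF_s(W_sx^\star)$. This holds for $s=0$. If it holds for $s-1$, the right side of (6) is at most
$$\beta_s\,\mathbb EF_s(\xi_sW_{s-1}x^\star)+(1-\beta_s)F_s(x^\star)=\mathbb EF_s(W_sx^\star).$$
Taking $W=W_t$ gives $f(x_t)\le\mathbb Ef(Wx^\star)$.

It remains to bound $e_s=\mathbb E(W_s-1)^2$. Direct computation and $\eta_s\le1/4$ give
$$\mathbb E\xi_s=1,\qquad\operatorname{Var}\xi_s=\frac{\eta_s^2(1-1/K)}{K(1-\eta_s)}\le\frac{4\eta_s^2}{3K}.$$
Thus $\mathbb EW_s\le1$ for all $s$, and so $\mathbb EW_s^2\le1+e_s$. We have $e_0=1=\varepsilon_0$. If $e_{s-1}\le\varepsilon_{s-1}$, then $\mathbb EW_{s-1}^2\le2$ and
$$e_s=\beta_s\big(e_{s-1}+\operatorname{Var}(\xi_s)\,\mathbb EW_{s-1}^2\big)\le\varepsilon_{s-1}-\frac{\eta_s\varepsilon_{s-1}-3\eta_s^2}K\le\varepsilon_{s-1}-\frac{\varepsilon_{s-1}^2}{16K}\le\varepsilon_s .$$
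The middle inequality holds because $\eta\varepsilon-3\eta^2$ is concave in $\eta$ and equals $\varepsilon^2/16$ at $\eta=\varepsilon/12$ and $\eta=\varepsilon/4$. ∎

## Appendix B: Optimal Rate

For non-negative integrable random variables, write $X\preceq X'$ if their means are equal and $\mathbb E(X-\theta)_+\le\mathbb E(X'-\theta)_+$ for all $\theta\ge0$. This is the convex order. It implies $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for every continuous convex $\phi$ on $[0,\infty)$, and it is preserved under independent sums [17, Section 3.A].

If $X'$ is supported on a grid containing $0$, it suffices to check $\theta$ on that grid. Between grid points, the left side is convex in $\theta$ and the right side is affine. Beyond a largest grid point, both sides vanish.

**Lemma 5.** *Every feasible point of (3) satisfies $\mathbb E\,\ell_j\big(\frac1\alpha\sum_sY_j^{(s)}\big)\le\mathbb E\,\tilde\ell_j(V_j)$ for all $j$.*

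*Proof.* Let $B_1,\dots,B_t$ be Bernoulli$(1/k)$ and let $V^{(1)},\dots,V^{(t)}$ be copies of $V_j$, all independent. The constraints say that $Y_j^{(s)}\preceq B_sV^{(s)}$. Therefore
$$\mathbb E\,\ell_j\Big(\frac1\alpha\sum_sY^{(s)}_j\Big)\le\mathbb E\,\ell_j\Big(\frac1\alpha\sum_sB_sV^{(s)}\Big).$$
Condition on the $B_s$ and let $N=\sum_sB_s$. If $N\ge1$, the argument on the right is the average of the $N$ numbers $NV^{(s)}/\alpha$ with $B_s=1$. By convexity, the conditional expectation is at most $\mathbb E[\ell_j(NV^{(1)}/\alpha)\mid N]$. The same holds trivially for $N=0$. Averaging over $N$ proves the claim. ∎

The gap between the binomial and Poisson laws will pay for the discretization.

**Lemma 6.** *Let $\tau=1/(2tk)$, and let $S$ be uniform on $\{1-\tau,1+\tau\}$ and independent of $N\sim\mathrm{Binomial}(t,1/k)$. Then $SN\preceq P$.*

*Proof.* Put $p=1/k$. Take independent $M\sim\mathrm{Binomial}(t-1,p)$, $B\sim\mathrm{Bernoulli}(p)$ and $Q\sim\mathrm{Poisson}(p)$, with $N=M+B$. Checking integer $\theta$ shows that $B\preceq Q$. Hence $M+Q\preceq P$, and it suffices to prove $SN\preceq M+Q$. The means agree.

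Let $\theta\ge1$ be an integer. Since $|SN-N|<1$,
$$\mathbb E(SN-\theta)_+=\mathbb E(N-\theta)_++\frac{\theta}{4tk}\Pr[N=\theta].$$
Next condition on $M$. Replacing $B$ by $Q$ never decreases the conditional expectation of $(M+B-\theta)_+$. On the event $M=\theta-1$, it increases it by $\mathbb E(Q-1)_+=p-1+e^{-p}\ge p^2/3$. Since $\Pr[M=\theta-1]=\frac\theta{tp}\Pr[N=\theta]$,
$$\mathbb E(M+Q-\theta)_+\ge\mathbb E(N-\theta)_++\frac\theta{3tk}\Pr[N=\theta].$$
Comparing the two displays completes the proof. ∎

**Proof of Theorem 2.** By Lemma 5, it suffices to exhibit a feasible point of (3) with value at most $\mathbb Ef(Px^\star/\alpha)$.

Write $x^\star=\sum_{i\le k}w_ia_i$. Round each $w_i$ at random to a neighbouring grid point $\hat w_i$, preserving its mean, and put $\hat x=\sum_i\hat w_ia_i$. Given $\hat x$, round each $\hat x_j$ to $V_j\in G$ in the same way. The range of $G$ covers all these numbers. Let $Y=\hat w_Ia_I$, with $I$ independent and uniform on $\{1,\dots,k\}$.

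Then $k\,\mathbb EY_j=x_j^\star=\mathbb EV_j$. For $\theta\ge0$, non-negativity of the atoms and Jensen's inequality give
$$k\,\mathbb E(Y_j-\theta)_+=\mathbb E\sum_i(\hat w_ia_{ij}-\theta)_+\le\mathbb E(\hat x_j-\theta)_+\le\mathbb E(V_j-\theta)_+ .$$
So the point is feasible.

Each rounding changes a number by a factor of at most $1+\tau/3$. Hence $V_j$ lies in $[(1-\tau)x^\star_j,(1+\tau)x_j^\star]$, and its mean is the midpoint. Bounding the convex function $\tilde\ell_j$ by its chord gives $\mathbb E\tilde\ell_j(V_j)\le\mathbb E\tilde\ell_j(Sx_j^\star)$. The value of the point is therefore at most $\mathbb Ef(SNx^\star/\alpha)$. Now apply Lemma 6 to the convex function $\lambda\mapsto f(\lambda x^\star/\alpha)$. ∎

## Appendix C: Lower Bound

A *Label Cover* instance is a biregular bipartite graph $(U,V,E)$ with alphabets $\Sigma,\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling of $U$ by $\Sigma$ and of $V$ by $\Sigma'$ satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following consequence of [18, 19], with regularity as in [13].

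> For every $\zeta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\zeta$ of them.

By taking disjoint copies, we may assume that $|U|\ge2$ and that $\alpha|U|$ is an integer.

The next lemma shows that unequal or negative weights do not help on independent atoms. Write $\Gamma=\Gamma_\ell(\alpha)$, and assume $0<\epsilon<\Gamma$, since Theorem 3 for smaller $\epsilon$ implies it for larger $\epsilon$. (If $\Gamma=0$, the No condition always holds and only the Yes case below is needed.)

**Lemma 7.** *There are $\gamma>0$ and $r_0$ with the following property. If $r\ge r_0$, $h\le(\alpha+\gamma)r$, and $B_1,\dots,B_h$ are independent Bernoulli$(1/r)$, then $\mathbb E\,\ell(\sum_ic_iB_i)\ge\Gamma-\epsilon/2$ for all real $c_1,\dots,c_h$.*

*Proof.* Adding zero coefficients, assume $h=\lfloor(\alpha+\gamma)r\rfloor$. Let $N=\sum_iB_i$ and let $\bar c$ be the mean of the $c_i$. By symmetry, $\mathbb E[\sum_ic_iB_i\mid N]=\bar cN$. By Jensen's inequality, the expectation in question is at least $\mathbb E\ell(\bar cN)$. The loss is non-increasing on $(-\infty,1]$ and non-decreasing on $[1,\infty)$, so clipping $\bar c$ to $[0,1]$ does not increase this quantity.

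The functions $c\mapsto\sum_{i\le I}\Pr[P=i]\,\ell(ci)$ are continuous on $[0,1]$ and increase with $I$ to $\mathbb E\ell(cP)$. By compactness, their minima converge to $\Gamma$. Fix $I$ for which the minimum is at least $\Gamma-\epsilon/4$.

By the Poisson limit theorem, for small $\gamma$ and all large $r$,
$$\Pr[N=i]\ge\Big(1-\frac\epsilon{4\Gamma}\Big)\Pr[P=i]\qquad\text{for all }i\le I.$$
Since $\ell\ge0$, the claim follows. ∎

**Proof of Theorem 3.** Take $\gamma$ and $r_0$ from Lemma 7. We use integer constants $R\ge1$ and $J$ with $2^J\ge r_0$, and a constant $\zeta>0$, all fixed below. Put $m=2^{2J}$.

*Construction.* There is one atom for each pair $(\mathbf u,\boldsymbol\sigma)\in U^m\times\Sigma^m$, and $k=|U|^m$. The coordinates are the outcomes of the following experiment.

1. Draw $r$ uniformly from $\{2^{J+1},2^{J+2},\dots,2^{2J}\}$ and $v$ uniformly from $V$.
2. Independently for each *slot* $p\in\{1,\dots,r\}$, draw a uniform edge $e_p=(u_p,v)$ at $v$ and a uniform position $i_p\in\{1,\dots,m\}$. Form $\mathbf u_p\in U^m$ by placing $u_p$ at position $i_p$ and independent uniform vertices elsewhere.
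3. Draw a uniform map $\omega:\Sigma'\to\{1,\dots,r\}$.

The atom $(\mathbf u,\boldsymbol\sigma)$ equals $1$ at an outcome if some slot $p$ has $\mathbf u_p=\mathbf u$ and $\omega(\pi_{e_p}(\sigma_{i_p}))=p$. Otherwise it equals $0$.

If $D$ is the degree on $V$, all outcome probabilities are multiples of $1/d$, where
$$d=J|V|\,\big(Dm|U|^{m-1}\big)^m\,m^{|\Sigma'|}.$$
This is polynomial in the size of the instance. We repeat each outcome in proportion to its probability, so that averages over the $d$ coordinates are expectations over the experiment.

*Yes case.* Let $\varphi$ be a labeling that satisfies all edges. For each $\mathbf u\in U^m$, select the atom $(\mathbf u,\varphi(\mathbf u))$. At any outcome, the labels of all slots project to $\varphi(v)$. Exactly one selected atom equals $1$ there, namely that of $\mathbf u_p$ for $p=\omega(\varphi(v))$. The $k$ selected atoms thus sum to $\mathbf 1$.

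*No case.* Let $x$ be a linear combination of at most $\alpha k$ atoms. Let $\Lambda(\mathbf u)$ be the set of $\boldsymbol\sigma$ for which $(\mathbf u,\boldsymbol\sigma)$ is used, and put $\nu(\mathbf u)=|\Lambda(\mathbf u)|$. For uniform $\mathbf u$ we have $\mathbb E\nu\le\alpha$. By biregularity, each $\mathbf u_p$ is uniform given $r$. Define the projected lists
$$\Pi_p=\{\pi_{e_p}(\sigma_{i_p}):\boldsymbol\sigma\in\Lambda(\mathbf u_p)\}.$$
We bound the probabilities of four bad events, all determined by steps 1 and 2.

**(a) Some slot has $\nu(\mathbf u_p)>r/R$.** The powers of two below $R\nu$ sum to at most $2R\nu$. A union bound therefore gives probability at most
$$\frac1J\sum_rr\Pr[R\nu>r]\le\frac{2R\alpha}J .$$

**(b) $\sum_pg(\mathbf u_p)>(\alpha+\gamma)r$, where $g=\min(\nu,r/R)$.** Fix $r$. Then $\mathbb Eg\le\alpha$ and $\operatorname{Var}g\le\alpha r/R$.

For uniform $\mathbf u$, let $g_i$ be the conditional expectation of $g-\mathbb Eg$ given the $i$-th entry. The entries are independent, so the $g_i$ are projections of $g-\mathbb Eg$ onto mutually orthogonal subspaces. Hence $\sum_i\mathbb Eg_i^2\le\operatorname{Var}g$.

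The slots are independent given $v$. For $p\ne p'$ it follows that
$$\operatorname{Cov}\big(g(\mathbf u_p),g(\mathbf u_{p'})\big)=\mathbb E\Big[\big(\mathbb E[g_{i_p}(u_p)\mid v]\big)^2\Big]\le\frac1m\sum_i\mathbb Eg_i^2\le\frac{\operatorname{Var}g}m .$$
As $r\le m$, the average $\frac1r\sum_pg(\mathbf u_p)$ has variance at most $2\alpha/R$. By Chebyshev's inequality, (b) has probability at most $2\alpha/(R\gamma^2)$.

**(c) Two slots have the same tuple.** Each tuple has $m-1$ fresh uniform entries and $|U|\ge2$. The probability is at most $m^22^{-m}$.

**(d) Two slots, both with $\nu\le m$, have intersecting projected lists.** Let $q$ be the probability of this for a fixed pair of slots. We build a random labeling as follows.

- To label $u\in U$, pad it to a tuple $\mathbf u$ as in step 2, draw $\boldsymbol\sigma$ uniformly from $\Lambda(\mathbf u)$, and read the entry at the position where $u$ was placed. If the list is empty, use any label.
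- To label $v\in V$, draw a uniform edge $e=(u,v)$, run the same procedure afresh on $u$, and apply $\pi_e$.

On a uniform edge, the draws at its two ends are distributed as two slots. The edge is thus satisfied with probability at least $q/m^2$. Hence $q\le m^2\zeta$, and (d) has probability at most $m^4\zeta$.

Choose $R$, then $J$, then $\zeta$, so that the four bounds sum to at most $\epsilon/(2\Gamma)$.

Fix an outcome of steps 1 and 2 at which no bad event occurs. By (a) and (d), the sets $\Pi_p$ are disjoint. By (a) and (b), their total size is at most $(\alpha+\gamma)r$. By (c), each atom belongs to at most one slot. The value of $x$, as a function of $\omega$, is therefore
$$\sum_p\ \sum_{\kappa\in\Pi_p}c_\kappa\,\mathbb 1[\omega(\kappa)=p],$$
where $c_\kappa$ is the total weight of the atoms of slot $p$ that project to $\kappa$. Each $\kappa$ occurs once, so the indicators are independent Bernoulli$(1/r)$ variables. By Lemma 7, the conditional expected loss is at least $\Gamma-\epsilon/2$. Since $\ell\ge0$ on the remaining outcomes,
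$$\frac1d\sum_j\ell(x_j)\ge\Big(1-\frac\epsilon{2\Gamma}\Big)\Big(\Gamma-\frac\epsilon2\Big)\ge\Gamma-\epsilon.\qquad∎$$

## Appendix D: Kullback–Leibler Divergence

Let $\psi(\lambda)=\lambda-1-\log\lambda$ and $Z=P/\alpha$.

**Proof of (5).** Put $u=\alpha^{-2}a_0$ and run Algorithm 2 on the separable convex function
$$f(x)=\sum_jy_j\log\frac{y_j}{u_j+x_j}+\|u+x\|_1-1 .$$
Return $p=(u+x_t)/\|u+x_t\|_1$. Then $f(x_t)=\mathrm{KL}(y\|p)+\psi(\|u+x_t\|_1)\ge\mathrm{KL}(y\|p)$. Moreover,
$$f(0)\le\mathrm{KL}(y\|a_0)+2\log\alpha,\qquad f(\lambda x^\star)\le\mathrm{KL}(y\|x^\star)+\psi(\lambda)+\alpha^{-2}\quad(\lambda>0).$$
We split the expectation in Theorem 2 into three events.

- The event $Z=0$ has probability $e^{-\alpha}$.
- On $0<Z<1/2$ we have $\psi(Z)\le\log\alpha$, and this event has probability at most $e^{-\alpha/8}$.
- On $Z\ge1/2$, Taylor's theorem gives $\psi(Z)\le\frac12(Z-1)^2+3|Z-1|^3$.

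Since $\mathbb E(Z-1)^2=1/\alpha$ and $\mathbb E|Z-1|^3=O(\alpha^{-3/2})$, bound (5) follows. ∎

**Optimality of the constant.** Let $\alpha>1$, $\theta=1/\alpha$ and $y=\mathbf 1/d$. Apply Theorem 3 to the loss $\ell(\lambda)=\psi((1-\theta)\lambda+\theta)$, and replace each atom $a$ by $(1-\theta)a/\|a\|_1+\theta y$. Every new atom has divergence at most $\log\alpha$ from $y$, so the last term of (5) is $o(1/\alpha)$.

In the Yes case, $y$ is a mixture of $k$ new atoms. Any mixture $p$ of new atoms has $dp=(1-\theta)x+\theta\mathbf 1$, where $x$ combines equally many old atoms, and $\mathrm{KL}(y\|p)=\frac1d\sum_j\ell(x_j)$. It remains to show that $\liminf_{\alpha\to\infty}\alpha\Gamma_\ell(\alpha)\ge1/2$.

Take a sequence $\alpha\to\infty$ along which $\alpha\Gamma_\ell(\alpha)$ has a finite limit, and let $c$ be the minimizer. Jensen's inequality gives $\ell(c\alpha)=O(1/\alpha)$, so $\sqrt\alpha(c\alpha-1)$ is bounded. Along a subsequence it tends to some $h$. Then $\sqrt\alpha(1-\theta)(cP-1)$ converges in law to a normal variable with mean $h$ and variance $1$. Since $\psi\ge0$ and $\psi(1+s)\sim s^2/2$ as $s\to0$, Fatou's lemma shows that the limit is at least $(1+h^2)/2\ge1/2$. ∎
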